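# THE EXACT COST OF SELECTING A SMOOTHING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a smoothing parameter can be chosen in the normal empirical Bayes model behind generalized maximum likelihood (GML). Take any splinelike smoother with $n\ge3$ penalized coordinates, and let the noise variance be unknown, with an independent chi-squared estimate on $N$ degrees of freedom. Measure performance by the sum of the coordinatewise relative savings losses. The minimax value is exactly $2(n+N)/(N+2)$, whatever the eigenvalues of the smoother. An explicit selection criterion attains it, while GML and $C_p$ with the usual plug-in variance estimate do not. For this loss every estimator is matched or beaten by one that selects a single smoothing parameter.

The splinelike form matters. With known variance $\sigma^2$, the minimax excess squared error has supremum $2\sigma^2$ over splinelike smoothers, with or without the restriction to selection. Along a sequence of ordered smoothers it tends to $4\sigma^2$ for unrestricted estimators and to $(8\log2)\sigma^2$ for (possibly randomized) selection criteria. The constant 4 is the worst possible among finite ordered families when risk is averaged logarithmically over an increasingly long range of noise levels.

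*Key words and phrases.* Empirical Bayes, GML, $C_p$, minimax, relative savings loss, ordered smoothers.

## 1. Introduction

A statistician who chooses the amount of smoothing from the data does worse than one who is told the right amount. Efron (2001) studied this loss in finite samples for *splinelike* smoothers, those with fixed eigenvectors and eigenvalues $1/(1+\lambda k_i)$. He placed GML and $C_p$ in one class of selection criteria, compared them through the geometry of curved exponential families, and approximated the further loss from estimating $\sigma^2$.

This paper asks how much better any method could do. Three passages of Efron's paper suggest the questions.

- His Section 10 raises a decision-theoretic approach, in which each coordinate might use its own estimate of $\lambda$. What is the minimax risk, and is that extra freedom needed?
- His Section 8 plugs in a chi-squared estimate of $\sigma^2$. What is the exact price of not knowing $\sigma^2$?
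- His Remark E treats the form of the eigenvalues as mainly a computational convenience. Does it affect the attainable risk?

Table 1 gives the answers. There $\mathcal E$ is the squared error risk in excess of the Bayes rule that knows the parameters, in units of $\sigma^2$. The quantity $R\ge\mathcal E$ is the total relative savings loss. Both are computed in the normal empirical Bayes model of Section 2.

TABLE 1. *Minimax risks, with $n\ge3$ and randomized rules allowed.*

| Smoother | $\sigma^2$ | Risk | Any estimator | Selection criterion |
|---|---|---|---|---|
| Each splinelike smoother | estimated, $N$ df | $R$ | $\dfrac{2(n+N)}{N+2}$ | $\dfrac{2(n+N)}{N+2}$ |
| Supremum over splinelike smoothers | known | $\mathcal E$ | $2$ | $2$ |
| Limit of the ordered smoothers in Section 7 | known | $\mathcal E$ | $4$ | $8\log2\approx5.55$ |

The first line is an exact finite-sample statement. It does not involve the $k_i$, and so it does not involve the curvature of the model.

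When all the $k_i$ are equal, the constant in that line is the one achieved by the James–Stein rule; see James and Stein (1961) and Efron and Morris (1973). For unequal eigenvalues, the efficiency comparisons of M. Stein (1990) and Kou (2003) are asymptotic, as are the prediction error expansions of Prasad and Rao (1990). Kou and Efron (2002) construct a compromise between GML and $C_p$. Brown, Nie and Xie (2011) and Maruyama, Brown and George (2022) give finite-sample conditions for beating the unsmoothed data. The closest finite-sample bound on excess risk is that of Bellec and Yang (2020). For known $\sigma^2$ they average ordered smoothers to obtain excess risk at most an unspecified constant times $\sigma^2$, even for a fixed regression function. We work under the empirical Bayes model and find sharp constants. Section 7 also shows that their constant cannot be less than 4.

Section 2 sets up the problem, and Section 3 reduces it to selection criteria. Section 4 constructs the minimax criterion, Section 5 proves the lower bounds, and Section 6 applies them to GML and $C_p$. Sections 7 and 8 treat ordered smoothers. Section 9 holds three deferred arguments and a summary.

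## 2. Splinelike smoothers and their risks

We write the data $\mathbf y$ and the regression vector $\mathbf f$ in the eigenvector coordinates of the smoother. Coordinates with $k_i=0$ are never shrunk and are dropped, leaving $n\ge3$ coordinates with $k_i>0$. Put

$$\theta=1/\lambda,\qquad c_i=1/k_i,\qquad b_{\theta i}=\frac1{1+\theta c_i},\qquad a_{\theta i}=1-b_{\theta i}.\tag{2.1}$$

The smoother is $\hat f_i=a_{\theta i}y_i$. With $\mathbf z=\mathbf y/\sigma$ and $\mathbf g=\mathbf f/\sigma$, the GML model is

$$g_i\overset{\rm ind}\sim N(0,\theta c_i),\qquad \mathbf z\mid\mathbf g\sim N(\mathbf g,I),\qquad 0\le\theta<\infty.\tag{2.2}$$

The variables $\zeta_i=b_{\theta i}^{1/2}z_i$ are then independent standard normals. We also observe, independently,

$$s\sim\sigma^2\chi^2_N,\qquad N\ge1.\tag{2.3}$$

The notation $N=\infty$ means that $\sigma^2$ is known.

Describe an estimator by its residual vector $\mathbf r=\mathbf y-\hat{\mathbf f}$, and let $\mathbf v=\mathbf r/\sigma$. Since $g_i\mid\mathbf z\sim N(a_{\theta i}z_i,a_{\theta i})$,

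$$E(\hat f_i-f_i)^2/\sigma^2=a_{\theta i}+e_i,\qquad e_i=E(v_i-b_{\theta i}z_i)^2 .$$

Doing no smoothing gives $e_i=b_{\theta i}$. Thus $e_i/b_{\theta i}$ is the fraction of the possible saving that is lost in coordinate $i$, the *relative savings loss* of Efron and Morris (1973). Our two risks are

$$\mathcal E=\sum e_i\ \le\ R=\sum e_i/b_{\theta i}.\tag{2.4}$$

We have $R=EL_\theta(\mathbf v)$, where

$$L_\theta(\mathbf v)=\sum\frac{(v_i-b_{\theta i}z_i)^2}{b_{\theta i}}=\|\mathbf v\|^2-2\mathbf v'\mathbf z+\theta\sum c_iv_i^2+\sum b_{\theta i}z_i^2.\tag{2.5}$$

A *selection criterion* is a statistic $\hat\theta\in[0,\infty]$, used through $r_i=b_{\hat\theta i}y_i$. Its loss is

$$\sum\big(b_{\hat\theta i}/b_{\theta i}-1\big)^2\zeta_i^2.\tag{2.6}$$

The minimax value of $R$ will turn out to be

$$\rho=n-\frac{N(n-2)}{N+2}=\frac{2(n+N)}{N+2},\qquad\text{with }\rho=2\text{ for }N=\infty.\tag{2.7}$$

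## 3. One smoothing parameter is enough

In (2.5), the true $\theta$ interacts with the estimator only through $\sum c_iv_i^2$. This suggests choosing the smoother that matches that quantity. Given any residual vector $\mathbf r$, define

$$\hat\theta=\min\Big\{t\in[0,\infty]:\ \sum c_ib_{ti}^2y_i^2\le\sum c_ir_i^2\Big\}.\tag{3.1}$$

For $\mathbf y\ne\mathbf 0$, the left side of the inequality decreases continuously and strictly to zero. So (3.1) requires at most the solution of one monotone equation. It does not involve $\sigma$.

**THEOREM 1.** *For every data set and every $(\theta,\sigma)$, the loss $L_\theta$ of the criterion (3.1) is at most that of the estimator with residual $\mathbf r$.*

PROOF. Let $\hat v_i=b_{\hat\theta i}z_i$. If $\hat\theta=\infty$, then $\mathbf v=\hat{\mathbf v}=\mathbf 0$. Otherwise $L_\theta(\mathbf v)-L_\theta(\hat{\mathbf v})$ is affine in $\theta$ by (2.5), and $L_{\hat\theta}(\hat{\mathbf v})=0$. Therefore

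$$L_\theta(\mathbf v)-L_\theta(\hat{\mathbf v})=L_{\hat\theta}(\mathbf v)+(\theta-\hat\theta)\sum c_i(v_i^2-\hat v_i^2).$$

The sum is zero if $\hat\theta>0$ and nonnegative if $\hat\theta=0$. □

For the risk $R$, then, nothing is gained by averaging smoothers or by estimating $\lambda$ separately for each coordinate.

## 4. A minimax criterion for unknown $\sigma^2$

Let $d_t$ be the density of $\mathbf z$ when $\theta=t$. Since $d_t(\mathbf x)=O(t^{-n/2})$ and $n\ge3$, a flat prior on $t\ge0$ has a proper posterior. Define

$$\pi(t\mid\mathbf x)=\frac{d_t(\mathbf x)}{\int_0^\infty d_u(\mathbf x)\,du},\qquad \beta_i(\mathbf x)=\int_0^\infty b_{ti}\,\pi(t\mid\mathbf x)\,dt.\tag{4.1}$$

For equal $k_i$ this is the harmonic prior of C. Stein (1981). Morris and Lysy (2012) advocate it for unequal variances.

We also need a divisor for $s$. Let $D>0$ be a root of

$$\int_0^\infty \frac{T^{n-2}e^{-T/2}}{(D+T)^{(n+N+2)/2}}\ \kappa(T)\,dT=0,\qquad \kappa(T)=\frac{2(N+2)}D-1-\frac{n+N+2}{D+T}.\tag{4.2}$$

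The equation involves only $n$ and $N$, and Remark A shows that a root exists. The proposed criterion is (3.1) applied to

$$r_i=\alpha\,\beta_i(\mathbf y/\tilde\sigma)\,y_i,\qquad \tilde\sigma^2=\frac sD,\qquad\alpha=\frac D{N+2}.\tag{4.3}$$

For $N=\infty$ take $\tilde\sigma=\sigma$ and $\alpha=1$.

**THEOREM 2.** *In the model (2.2), (2.3) with $n\ge3$, this criterion satisfies $\mathcal E\le R\le\rho$ for all $\theta$, $\sigma$ and $k_1,\dots,k_n$.*

The proof uses two lemmas about the vector field $V_i(\mathbf x)=\beta_i(\mathbf x)x_i$. The first is an integration by parts along Efron's straight "line of expectations." Hartigan (2004) used a related argument for uniform priors on convex sets of normal means.

**LEMMA 1.** *For every $\mathbf x$ and every $\theta\ge0$,*

$$\sum\frac{\partial V_i/\partial x_i}{b_{\theta i}}=\sum\frac{V_i^2}{b_{\theta i}}-\mathbf x'\mathbf V+n-2+2\theta\,\pi(0\mid\mathbf x).\tag{4.4}$$

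PROOF. Differentiating (4.1) gives

$$\partial V_i/\partial x_i-V_i^2=\int(b_{ti}-b_{ti}^2x_i^2)\,\pi(t\mid\mathbf x)\,dt .$$

We have $2\,\partial_t\log d_t=-\sum c_i(b_{ti}-b_{ti}^2x_i^2)$ and $1/b_{\theta i}=1/b_{ti}+(\theta-t)c_i$. Hence

$$\sum\frac{b_{ti}-b_{ti}^2x_i^2}{b_{\theta i}}=n-\sum b_{ti}x_i^2+2(t-\theta)\,\partial_t\log d_t.$$

Integrate against the posterior. Since $t\,\pi(t\mid\mathbf x)\to0$, we have $\int_0^\infty(t-\theta)\,\partial_t\pi\,dt=\theta\pi(0\mid\mathbf x)-1$, which gives (4.4). □

Fix $\theta$ and standardize by $\xi_i=b_{\theta i}^{1/2}x_i$ and $u_i(\boldsymbol\xi)=V_i(\mathbf x)/b_{\theta i}^{1/2}$. Then (4.4) implies

$$\operatorname{div}\mathbf u\ \ge\ \|\mathbf u\|^2-\boldsymbol\xi'\mathbf u+n-2.\tag{4.5}$$

The field is smooth, with $|V_i|\le|x_i|$ and $|\partial V_i/\partial x_i|\le1+x_i^2$. These bounds justify the uses of Stein's identity below.

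If $\sigma$ is known, then $\boldsymbol\xi\sim N(\mathbf 0,I)$ and $E\operatorname{div}\mathbf u=E\boldsymbol\xi'\mathbf u$. So the estimator (4.3) has

$$R=E\{\|\mathbf u\|^2-2\boldsymbol\xi'\mathbf u\}+n\le2.\tag{4.6}$$

This argument is not enough when $\sigma$ is unknown. Division by $\tilde\sigma$ rescales the noise as well as the signal, and takes the variances off the line of expectations. We control that effect by a monotonicity property. Let $F(T)$ be the average of $\boldsymbol\xi'\mathbf u$ over the sphere $\|\boldsymbol\xi\|^2=T$, and put

$$G(T)=F(T)-(n-2),\qquad \phi(T)=T^{(n-2)/2}e^{-T/2}.$$

**LEMMA 2.** *The ratio $G(T)/\phi(T)$ is nondecreasing on $T>0$.*

PROOF. By the divergence theorem, the integral of $\operatorname{div}\mathbf u$ over the ball of radius $r$ is $r^{n-2}F(r^2)$ times the area of the unit sphere. Differentiating in $r$ shows that the spherical average of $\operatorname{div}\mathbf u$ is $2F'+(n-2)F/T$.

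By Cauchy–Schwarz, the spherical average of $\|\mathbf u\|^2$ is at least $F^2/T$. Averaging (4.5) therefore gives

$$2G'\ \ge\ \Big(\frac FT-1\Big)G=\Big(\frac{n-2}T-1\Big)G+\frac{G^2}T\ \ge\ 2\,\frac{\phi'}{\phi}\,G .$$

Thus $(G/\phi)'\ge0$. □

PROOF OF THEOREM 2. By Theorem 1 it suffices to bound the risk of (4.3), and by (4.6) we may take $N<\infty$.

Let $\eta=\tilde\sigma^2/\sigma^2\sim\chi^2_N/D$ and $\mathbf x=\mathbf y/\tilde\sigma=\mathbf z/\sqrt\eta$. Then $\mathbf v=\alpha\sqrt\eta\,\mathbf V(\mathbf x)$, and (2.5) gives

$$R=n-E\big\{\eta\,(2\alpha\boldsymbol\xi'\mathbf u-\alpha^2\|\mathbf u\|^2)\big\}=n-\frac ND\,E^*\big\{2\alpha\boldsymbol\xi'\mathbf u-\alpha^2\|\mathbf u\|^2\big\}.\tag{4.7}$$

Under $E^*$ we have $\eta\sim\chi^2_{N+2}/D$, so $E^*\eta=1/\alpha$. As before, $\boldsymbol\xi\mid\eta\sim N(\mathbf 0,I/\eta)$.

Write $T=\|\boldsymbol\xi\|^2$. Stein's identity is now $E(\operatorname{div}\mathbf u\mid\eta)=\eta E(\boldsymbol\xi'\mathbf u\mid\eta)$. Together with (4.5), it yields

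$$E(\|\mathbf u\|^2\mid\eta)\le(1+\eta)\,E\{G(T)\mid\eta\}+\eta(n-2).$$

Consequently

$$E^*\{2\alpha\boldsymbol\xi'\mathbf u-\alpha^2\|\mathbf u\|^2\}\ \ge\ \alpha(n-2)+\alpha^2E^*\{(2/\alpha-1-\eta)\,G(T)\}.\tag{4.8}$$

We show that the last expectation is nonnegative. A gamma integral gives the density $q$ of $T$ and the conditional mean of $\eta$:

$$q(T)\propto \frac{T^{n/2-1}}{(D+T)^{(n+N+2)/2}},\qquad E^*(\eta\mid T)=\frac{n+N+2}{D+T}.$$

The expectation in question is therefore $\int q\kappa G$, while (4.2) says that $\int q\kappa\phi=0$. The function $\kappa$ is increasing, so it changes sign once, at some $T_0$. By Lemma 2,

$$\int q\kappa G\,dT=\int q\,\phi\,\kappa\,\Big[\frac{G(T)}{\phi(T)}-\frac{G(T_0)}{\phi(T_0)}\Big]dT\ \ge\ 0.$$

Now (4.7) and (4.8) give $R\le n-(N/D)\alpha(n-2)=\rho$. □

## 5. Lower bounds and information

No choice of eigenvalues makes the problem easier than Theorem 2 indicates.

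**THEOREM 3.** *In the model (2.2), (2.3) with $n\ge3$ and any positive $k_1,\dots,k_n$, every estimator has $\sup_{\theta,\sigma}R\ge\rho$. The criterion of Section 4 is therefore minimax.*

PROOF. By (2.5), the Bayes rule for a compactly supported prior is the selection criterion

$$\bar\theta=E(\theta/\sigma^2\mid\text{data})\big/E(1/\sigma^2\mid\text{data}).$$

Take $\sigma^2=K^{U_1}$, $\tau=K^{U_2}$ and $\theta=H\tau/\sigma^2$, with $U_1,U_2$ independent and uniform on $(-1,1)$. Hold $U_1$, $U_2$, $\boldsymbol\zeta$ and $W=s/\sigma^2$ fixed, and put $Q=\|\boldsymbol\zeta\|^2$.

First let $H\to\infty$. The rescaled observations $y_i/\sqrt{Hc_i}$ have variances $\tau+\sigma^2k_i/H$. Their likelihood converges, uniformly over $(\sigma^2,\tau)\in[1/K,K]^2$, to that of a $N(\mathbf 0,\tau I)$ sample with sum of squares $\tau Q$. In the limit the two parameters are independent a posteriori. Marking posterior draws by a dagger,

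$$\frac{\bar\theta}\theta\ \to\ E\Big(\frac{\tau_\dagger}\tau\Big)\,\frac{E(\sigma^4/\sigma_\dagger^4)}{E(\sigma^2/\sigma_\dagger^2)}.$$

Each ratio $b_{\bar\theta i}/b_{\theta i}$ tends to the reciprocal of this limit.

The posterior laws of $\tau/\tau_\dagger$ and $\sigma^2/\sigma_\dagger^2$ are those of $\chi^2_n/Q$ and $\chi^2_N/W$, truncated to intervals that increase to $(0,\infty)$ as $K\to\infty$. The displayed limit then tends to $\{Q/(n-2)\}\{(N+2)/W\}$.

The maximum risk of any estimator is at least each of these Bayes risks. Using (2.6) and applying Fatou's lemma twice,

$$\sup R\ \ge\ E\Big\{Q\Big(\frac{(n-2)W}{(N+2)Q}-1\Big)^2\Big\}=n-\frac{N(n-2)}{N+2}.$$

For $N=\infty$, keep $\sigma$ fixed and replace $W/(N+2)$ by 1. □

As an example, Efron's Section 8 uses 21 coordinates to estimate $\lambda$, of which $n=19$ are penalized, and takes $N=40$. Treating his variance estimate as exactly chi-squared, the minimax value is $118/42\approx2.81$.

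The proof of Theorem 3 uses values of $\lambda$ near zero. The next bound shows that the constant 2 is nearly unavoidable wherever the information is large. Let

$$S_\theta=\sum a_{\theta i}^2,\qquad \omega_\theta=2\sum a_{\theta i}^2b_{\theta i}\big/S_\theta.$$

Here $S_\theta/2$ is the Fisher information for $\log\theta$. The quantity $\omega_\theta$ is the ratio $q_\lambda/i_\nu$ in Efron's (10.7), the first-order excess risk of GML.

**THEOREM 4.** *Let $\sigma$ be known, and let $\theta_0>0$, $\ell>0$. There is a prior on $[\theta_0,e^\ell\theta_0]$ under which every estimator satisfies*

$$\operatorname{ave}R\ge2-\delta,\qquad\operatorname{ave}\mathcal E\ge\operatorname{ave}\omega_\theta-\delta,\qquad \delta=\frac4{S_{\theta_0}}\Big\{1+\Big(2+\frac{2\pi}\ell\Big)^2\Big\}.$$

The proof is in Remark B.

Take all $k_i=1$, $\theta_0=n^{-1/4}$ and $\ell=1$. As $n\to\infty$, we have $\delta\to0$ and $\omega_\theta\to2$ uniformly on the interval. Together with Theorem 2, this proves the second line of Table 1.

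## 6. GML, $C_p$ and the end zone

Efron's criterion of order $p>1$ minimizes

$$\sum\Big\{b_{ti}^p\tilde w_i-\frac p{p-1}\,b_{ti}^{p-1}\Big\}$$

over $t$, with $C_p$ corresponding to $p=2$. GML is the case $p=1$, and minimizes $\sum(b_{ti}\tilde w_i-\log b_{ti})$. Here $\tilde w_i=z_i^2/\eta$. If $\sigma$ is known then $\eta=1$. Otherwise $\eta=s/(D_0\sigma^2)$, where we allow any divisor $0<D_0\le N$, including Efron's $N-2$.

**THEOREM 5.** *Fix $p\ge1$, $n\ge3$, $N$ and $D_0$ as above.*

(a) *For every choice of the $k_i$, the criterion of order $p$ has $\liminf_{\theta\to\infty}R\ge\rho+4/(n-2)$.*

(b) *Its maximum risk $\sup_\theta R$ is unbounded as the $k_i$ vary.*

PROOF. The derivative of the objective in $t$ is

$$p\sum c_ib_{ti}^p(1-b_{ti}\tilde w_i),\qquad\text{where}\quad b_{ti}\tilde w_i=\frac{\zeta_i^2}\eta\,\frac{k_i+\theta}{k_i+t}.\tag{6.1}$$

(a) Fix $\boldsymbol\zeta$ and $\eta$, and choose $K$ with $1/K<\zeta_i^2/\eta<K$ for all $i$. For large $\theta$, (6.1) is negative on $t\le\theta/K$ and positive on $t\ge K\theta$. So $\hat\theta$ is a root lying between these values.

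Passing to the limit in the root equation gives $\theta/\hat\theta\to\eta/(QY)$, where

$$Q=\|\boldsymbol\zeta\|^2,\qquad Y=\frac{\sum k_i^{p-1}\zeta_i^2}{Q\sum k_i^{p-1}}.$$

The variables $Q$, $Y$ and $\eta$ are independent, and $EY=1/n$. By (2.6) and Fatou's lemma,

$$\liminf R\ \ge\ E\Big\{Q\Big(\frac\eta{QY}-1\Big)^2\Big\}=\rho+\frac{E\eta^2}{n-2}\,E\Big(\frac1Y-(n-2)\frac{E\eta}{E\eta^2}\Big)^2.$$

We have $E\eta^2\ge1$, $E\eta/E\eta^2\le1$ and $E(1/Y)\ge n$. Jensen's inequality now gives (a).

(b) If $\eta\ge1$ and every $z_i^2<1$, then (6.1) is positive for all $t$, so $\hat\theta=0$. Take $\theta=1$, $c_1=K$ and $c_2=\dots=c_n=1$. The first coordinate alone contributes at least

$$K^2\,P\{\chi_3^2<1/(1+K)\}\ P\{\chi_1^2<1/2\}^{n-1}\,P\{\eta\ge1\}$$

to $R$. This grows like $K^{1/2}$. □

Part (b) comes from Efron's "end zone," where a coordinate with a large prior variance is smoothed away completely. The risk $R$ weights such errors heavily, and (b) makes no assertion about $\mathcal E$.

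## 7. Ordered smoothers

We now keep the fixed eigenvectors but drop the form (2.1). From here on $\sigma$ is known.

A finite *ordered family* has prior variances $c_{ti}\ge0$, $t=0,\dots,J$, which are nondecreasing in $t$ for each $i$. They replace $\theta c_i$ in (2.2). The Bayes smoothers $a_{ti}=c_{ti}/(1+c_{ti})$ are ordered in the sense of Kneip (1994), and

$$\mathcal E=E\sum(\hat g_i-a_{ti}z_i)^2.$$

Our example is the *staircase* family

$$c_{ti}=c\,\mathbf 1\{i\le t\},\qquad t=0,1,\dots,n.\tag{7.1}$$

Its $t$th smoother multiplies the first $t$ coordinates by $a=c/(1+c)$ and sets the others to zero.

**THEOREM 6.** *Let $n\to\infty$ and then $c\to0$ in (7.1). The minimax value of $\mathcal E$ over all estimators tends to $4$. Its minimax value over selection criteria, with randomization allowed, tends to $8\log2$.*

PROOF. Extend the model to all integers $i$ and $t$, giving $z_i$ variance $1+c$ for $i\le t$ and variance 1 for $i>t$. For $0\le t\le n$, the added coordinates have a known law and can be simulated.

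Let $l_i=(1+c)^{-1/2}e^{az_i^2/2}$ be the likelihood ratio in coordinate $i$, and define

$$A=\sum_{t\le0}\ \prod_{t<j\le0}l_j^{-1},\qquad B=\sum_{t\ge1}\ \prod_{1<j\le t}l_j.$$

Then $A=\sum_{t\le0}dP_t/dP_0$ and $l_1B=\sum_{t\ge1}dP_t/dP_0$. Under $P_0$ the variables $A$, $B$ and $z_1$ are independent. Both sums are finite, since the logarithms of their terms form random walks with negative drift.

Put $\Psi(x,y)=xy/(x+y)$ for unrestricted estimators and $\Psi(x,y)=\min(x,y)$ for selection criteria. We first show that the minimax risk tends, as $n\to\infty$, to

$$\mu(c)=a^2E_0\{z_1^2\,\Psi(A,l_1B)\}.\tag{7.2}$$

The excess risk in coordinate 1, summed over all integers $t$, is

$$E_0\{A\,\hat g_1^2+l_1B\,(\hat g_1-az_1)^2\}.\tag{7.3}$$

Minimizing the integrand over real $\hat g_1$, or over $\hat g_1\in\{0,az_1\}$, gives the two versions of (7.2).

Let $p_i$ be the posterior probability of $t\ge i$ under a flat prior on the integers. The two minimizers are $\hat g_i=ap_iz_i$ and $\hat g_i=a\mathbf 1\{p_i\ge\frac12\}z_i$. The second is a selection rule, because $p_i$ decreases in $i$.

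Both rules commute with shifts. Their excess risk at any $t$, summed over all coordinates, therefore equals (7.3), which is $\mu(c)$. Keeping only coordinates $1,\dots,n$ cannot increase it. So the minimax risk is at most $\mu(c)$.

For the lower bound, use the uniform prior on $\{0,\dots,n\}$. The same pointwise minimization shows that coordinate $i$ contributes at least $1/(n+1)$ times (7.2), with $A$ cut to its first $i$ terms and $B$ to its first $n-i+1$ terms. By monotone convergence, the sum of these bounds tends to $\mu(c)$.

Now let $c\to0$. Remark C shows that $c^2A/2$ and $c^2B/2$ converge in law to independent copies of $\int_0^\infty e^{W(x)-x/2}dx$, where $W$ is standard Brownian motion. It also shows that the limit can be taken inside (7.2).

The integrand here is the familiar change-point likelihood ratio [Ibragimov and Has'minskii (1981)]. By Dufresne's (1990) identity, the integral has the law of $2/X$ with $X$ standard exponential. Since $l_1\to1$, $a/c\to1$ and $E_0z_1^2=1$,

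$$\mu(c)\to4\,E\,\Psi(1/X_1,1/X_2)$$

for independent standard exponentials $X_1,X_2$. The two limits are

$$4E\frac1{X_1+X_2}=4,\qquad 4E\frac1{\max(X_1,X_2)}=8\int_0^\infty\frac{e^{-x}-e^{-2x}}x\,dx=8\log2.\qquad\square$$

So an ordered family can be twice as costly as any splinelike one. In this example, insisting on a single smoother multiplies the cost by a further $2\log 2$.

## 8. Repeated sampling

The staircase is a worst case among ordered families, in an averaged sense. As in Efron's Section 7, suppose the same $\mathbf f$ is observed with noise variance $\sigma^2/m$, where $m\ge1$ is real. After standardizing, the prior variances are $mc_{ti}$. Let $\mathcal E_m(t)$ be the excess risk in units of $\sigma^2/m$, and put

$$\bar{\mathcal E}_M(t)=\frac1{\log M}\int_1^M\mathcal E_m(t)\,\frac{dm}m.$$

**THEOREM 7.** *For every $M>1$,*

$$4\ \le\ \sup\ \inf\ \max_t\ \bar{\mathcal E}_M(t)\ \le\ 4+\frac{21}{\log M}.$$

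*The supremum is over finite ordered families of any dimension. The infimum is over estimators, which may depend on $m$.*

The upper bound uses the metric entropy method of Haussler and Opper (1997). It also uses the superadditivity of squared distances along an ordered family, as in Bellec and Yang (2020).

PROOF. For the lower bound, use the staircase with its uniform prior. At each $m$ the Bayes risk tends to 4, by the proof of Theorem 6 with $mc$ in place of $c$. Now apply Fatou's lemma to the integral over $m$.

For the upper bound, define

$$\Delta(t,u)^2=\sum_i\log^2\frac{1+c_{ti}}{1+c_{ui}}.$$

Ordering gives $\Delta(t,v)^2\ge\Delta(t,u)^2+\Delta(u,v)^2$ whenever $t\le u\le v$.

Divide $\{0,\dots,J\}$ into consecutive cells, starting a new cell at the first point whose distance from the current starting point exceeds 1. Subdivide each cell in the same way with threshold $1/M$. By superadditivity, each cell has at most $M^2+1$ subcells. Let $\pi$ give mass 1 to each cell, spread evenly over the starting points of its subcells. We use the Bayes estimator for $\pi$.

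Write $d_{t,m}$ for the density of the data, and let

$$K_m(t)=E_t\log\frac{d_{t,m}}{\sum_u\pi_ud_{u,m}}.$$

On the unstandardized scale, the numerator and denominator both solve the heat equation in the noise variance. The derivative of $K_m(t)$ with respect to that variance is therefore $-\frac12E_t\|\nabla\log(d_{t,m}/\sum\pi_ud_{u,m})\|^2$. The two posterior means of $\mathbf f$ differ by the noise variance times this gradient. We obtain the identity of Verdú (2010):

$$\int_1^M\mathcal E_m(t)\,\frac{dm}m=2\{K_M(t)-K_1(t)\}.\tag{8.1}$$

*Bounding $K_M$ above.* Each $t$ is within distance $1/M$ of a point $u$ with $\pi_u\ge1/(M^2+1)$. Let $\delta_i=\log\{(1+Mc_{ti})/(1+Mc_{ui})\}$. Since $M/(1+Mc)\le M/(1+c)$, we have $\sum\delta_i^2\le M^2\Delta(t,u)^2\le1$. Keeping only the term $u$ in the mixture gives

$$K_M(t)\le\log(M^2+1)+\tfrac12\sum(e^{\delta_i}-1-\delta_i)\le\log(2M^2)+\tfrac12.\tag{8.2}$$

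*Bounding $K_1$ below.* Drop the subscript $m=1$, and let $Z_j=\sum_{v\in\text{cell }j}\pi_vd_v/d_t$. Suppose cell $j$ is $k\ge1$ cells away from the one containing $t$, and let $u$ be its member nearest to $t$. Then $\Delta(t,u)^2\ge k-1$.

Put $\psi=(d_u/d_t)^{1/2}$. This function is increasing in every $z_i^2$ if $u>t$, and decreasing if $u<t$. Stochastic ordering therefore gives $E_v(1/\psi)\le E_u(1/\psi)=E_t\psi$ for all $v$ in the cell. By Cauchy–Schwarz,

$$E_t\sqrt{Z_j}\le\{E_t\psi\cdot E_t(Z_j/\psi)\}^{1/2}\le E_t\psi=\prod_i\Big\{\cosh\Big(\tfrac12\log\frac{1+c_{ti}}{1+c_{ui}}\Big)\Big\}^{-1/2}.$$

The function $\log\cosh\sqrt x$ is concave and vanishes at zero, so it is subadditive. The product is thus at most

$$\{\cosh(\Delta(t,u)/2)\}^{-1/2}\le\min\big(1,\sqrt2\,e^{-\sqrt{k-1}/4}\big).$$

The cell containing $t$ contributes at most 1. Hence

$$\sum_jE_t\sqrt{Z_j}\le3+2\sqrt2\int_0^\infty e^{-\sqrt x/4}dx<94.$$

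Jensen's inequality gives $-K_1(t)=E_t\log\sum Z_j\le2\log94$. Together with (8.1) and (8.2), this bounds the integral by $4\log M+21$. □

## 9. Remarks, details and summary

**A. Existence of $D$.** After the substitution $T=D\tau$, the left side of (4.2) has the sign of

$$\int_0^\infty\frac{\tau^{n-2}e^{-D\tau/2}}{(1+\tau)^{(n+N+2)/2}}\Big[2(N+2)-D-\frac{n+N+2}{1+\tau}\Big]d\tau.\tag{9.1}$$

This is continuous in $D>0$ and negative at $D=2(N+2)$.

For $D\le N+2$, the bracket is at least $N+2-(n+N+2)/(1+\tau)$. That function is increasing, and a beta integral shows that it integrates to zero against $\tau^{n/2-1}(1+\tau)^{-(n+N+2)/2}$. Inserting the increasing factor $\tau^{(n-2)/2}$ makes the integral positive, possibly infinite. Monotone convergence, applied to its positive and negative parts, shows that (9.1) is positive for small $D$. A root therefore exists.

**B. Proof of Theorem 4.** The argument is of van Trees type; see Gill and Levit (1995). Dots denote derivatives in $\log\theta$.

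Give $\log\theta$ the density $\varphi(x)=(2/\ell)\sin^2\{\pi(x-\log\theta_0)/\ell\}$ on its interval. Then $E(\dot\varphi/\varphi)^2=(2\pi/\ell)^2$. Suppressing the subscript $\theta$, we have

$$\dot a_i=a_ib_i,\qquad \dot S/S=\omega\in(0,2),\qquad \dot d/d=\tfrac12\sum a_k(\zeta_k^2-1).$$

Fix $i$. Take $j=0$ for $R$ and $j=1$ for $\mathcal E$, and define

$$h=2a_ib_i^j/S,\qquad \psi=z_ih\,(\dot d/d+\dot\varphi/\varphi+\dot h/h).$$

We may assume that the average risk is finite. Integration by parts in $\log\theta$ gives $E\{(v_i-b_iz_i)\psi\}=-E(a_ih)$. Expanding a square,

$$E\{b_i^{j-1}(v_i-b_iz_i)^2\}\ge2E(a_ih)-E(b_i^{1-j}\psi^2).$$

Weighting by $\zeta_i^2$ changes the law of $\zeta_i^2$ from $\chi_1^2$ to $\chi^2_3$. Under that law $\dot d/d$ has mean $a_i$ and variance $S/2+a_i^2$. Also $a_i+\dot h/h=1-ja_i-\omega$. The lower bound therefore equals

$$E\Big[\frac{2a_i^2b_i^j}S-\frac{4a_i^2b_i^j}{S^2}\Big\{a_i^2+\Big(1-ja_i-\omega+\frac{\dot\varphi}\varphi\Big)^2\Big\}\Big].$$

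Sum over $i$, using $|1-ja_i-\omega|\le2$ and $S\ge S_{\theta_0}$. □

**C. The limit in Theorem 6.** Under $P_0$, the steps $\log l_j$ for $j>1$ and $-\log l_j$ for $j\le0$ are affine functions of $\chi_1^2$ variables. They have mean $-c^2/4+O(c^3)$ and variance $c^2/2+O(c^3)$. Donsker's theorem gives the claimed convergence on every bounded range of the rescaled time $x=c^2|t|/2$.

For the tails, split either sum into blocks of $\lceil2/c^2\rceil$ terms. Let $Y_k$ be $c^2/2$ times the sum over block $k=0,1,\dots$. Each factor $l_j^{\pm1}$ has mean 1, and its $3/4$ moment is $1-3c^2/64+O(c^3)$. Conditioning at the start of a block and applying Jensen's inequality gives

$$EY_k^{3/4}\le2e^{-k/20}$$

for all $k$, once $c$ is small.

Since $x^{3/4}$ is subadditive, the tails are uniformly negligible. Moreover $c^2A$ and $c^2B$ have bounded $3/4$ moments. Finally $\Psi(A,l_1B)\le(Al_1B)^{1/2}$, so by independence $c^2z_1^2\Psi(A,l_1B)$ has a bounded $3/2$ moment. It is thus uniformly integrable.

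**D. What is not proved.** All risks here average over the normal prior on $\mathbf f$, and no guarantee is claimed for a fixed regression function. Exact minimaxity for an individual splinelike smoother concerns $R$. Its minimax value of $\mathcal E$ may be smaller than $\rho$. Theorem 7 averages over noise levels, and we have not shown that 4 bounds the minimax risk of every ordered family at each single level.

**Summary.** In the normal empirical Bayes model, the main conclusions are these.

1. Every splinelike smoother with $n\ge3$ penalized coordinates, and an independent variance estimate on $N$ degrees of freedom, has minimax total relative savings loss $2(n+N)/(N+2)$.
2. For that loss a single selected $\lambda$ always suffices. The criterion (3.1), (4.3) is minimax, while the plug-in GML and $C_p$ criteria of Section 6 are not.
3. With $\sigma^2$ known, $2\sigma^2$ is the best bound on excess squared error that holds for all splinelike smoothers.
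4. Ordered smoothers can force costs arbitrarily close to $4\sigma^2$ on all estimators and $(8\log2)\sigma^2$ on selection criteria. The constant 4 is sharp among finite ordered families after logarithmic averaging over a long range of noise levels.
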